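# History-Independent Low Stretch Trees in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a random tree for every n-point subset of every metric space. The tree dominates the metric and has the optimal expected stretch O(log n). It is a function of the current points and their private random bits, so it carries no trace of earlier updates. Inserting or deleting any fixed point displaces only O(log² n) other points in expectation, and all tree distances among the remaining points stay exactly as they were. Neither bound depends on a dimension or an aspect ratio. The same tree also has the Ramsey property of Mendel and Naor. All guarantees are for updates chosen independently of the random bits.

## 1. Introduction

A random tree is a convenient summary of a changing point set. The robust random cut forest of Guha, Mishra, Roy and Schrijvers [11] rests on two properties of its trees. First, tree distances approximate the true distances. Second, an insertion or deletion can be made so that the result is distributed exactly like a tree built from scratch, and no other leaf has to move.

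The second property is proved for coordinate cuts in L₁. The stretch in the first grows with the dimension and with the range of distances. By contrast, the embedding of Fakcharoenphol, Rao and Talwar (FRT) [8] has stretch O(log n) in every metric, but one new point can rearrange half of its leaves (Section 4). This raises two questions:

1. Can the exact distribution of a low stretch tree be maintained by small changes when the data have distances but no coordinates?
2. Must stretch be sacrificed to do so?

We show that such maintenance is possible in every metric, with optimal stretch.

**Definition 1** *A* tree *on a finite set S is a rooted tree with leaf set S. Each internal node has at least two children and a positive label, which is at most half the label of its parent. The distance $d_T(u,v)$ is the label of the lowest common ancestor of u and v. The* displacement *between a tree T on S and a tree T′ on $S\cup\{x\}$ is the least size of a set $\Gamma\subseteq S$ such that $d_T=d_{T'}$ on $S\setminus\Gamma$.*

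Thus T′ arises from T by deleting the leaves in Γ and then inserting them and x. This differs from the displacement score of [11], which counts changes of depth.

Fix any metric d. Each point draws an independent random tape when it arrives, and there is one global tape. We define a tree T(S) from the distances within S, the tapes of the points of S, and the global tape. The tree is therefore *history independent* [16]: after any fixed sequence of updates, it has the distribution of a freshly built tree. Below, $n=|S|\ge2$, all constants are absolute, and the points do not depend on the tapes.

**Theorem 1** *Almost surely $d_{T(S)}\ge d$ on S. For every $U\subseteq S$,*
$$\mathbb E\Big[\max_{u,v\in U}d_{T(S)}(u,v)\Big]\le O(\log n)\cdot\operatorname{diam}(U).$$

**Theorem 2** *For every $x\notin S$, the expected displacement between T(S) and $T(S\cup\{x\})$ is $O(\log^2 n)$.*

The stretch in Theorem 1 is optimal even for static trees [1]. Theorem 2 holds for each single insertion or deletion, with no amortization. To our knowledge, no history-independent tree embedding of general metrics was known with both quantities polylogarithmic.

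For anomaly detection, take U to be a point and its j nearest neighbors. Theorem 1 then shows that the tree estimates the j-th neighbor distance within O(log n) in expectation. By Theorem 2, any j colluding insertions displace $O(j\log^2(n+j))$ other points in expectation.

**Theorem 3** *For every $u\in S$ and $\lambda\ge1$, with probability at least $n^{-1/\lambda}$ we have $d_{T(S)}(u,v)\le O(\lambda)\,d(u,v)$ simultaneously for all $v\in S$.*

So the minimum over a forest of $\lceil2n^{1/\lambda}\ln n\rceil$ independent trees approximates all distances within O(λ), with probability at least 1 − 1/n.

**Theorem 4** *Suppose that $|S|\le N$ at all times and that all distances lie in $[1,\Phi]$, where $N\ge3$ and Φ are known. On a real RAM, T(S) can be maintained under any fixed update sequence in expected time $O(N\log^3(N\Phi))$ per update.*

**Corollary 1** *There is a history-independent random spanning tree of the complete graph on S, with edge lengths d, that has expected stretch O(log n) for every pair. An insertion or deletion changes $O(\log^3n)$ of its edges in expectation.*

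**Roadmap.** Section 2 defines the trees. Section 3 derives Theorem 2 from three lemmas, and Section 4 discusses earlier work. Theorems 1 and 3 are proved in Appendix A, and the remaining proofs are in Appendix B. Appendix C states what is left open.

## 2. Defining the Trees

Let B(z,r) be the closed ball. Let R be 1 plus a standard exponential variable, and for real s put
$$K(s)=\Pr[R\ge s]=\min\{1,e^{1-s}\}.$$
The function K is nonincreasing, and $K(s+h)\ge e^{-h}K(s)$ for $h\ge0$.

**Definition 2** *For $i\in\mathbb Z$ and $\ell=2^i$, the* carving of S at level i *is the following process.*

1. *Every $z\in S$* rings *at the times of a Poisson process of rate 1. Each ring has a* mark, *an independent copy of R. Initially all points are* active *and* unassigned.
2. *When z rings with mark R, the* ball of the ring *is $B(z,R\ell)$ if z is active and $B(z,R\ell/2)$ otherwise. The unassigned points in this ball are assigned to the ring. They form one* cluster *with* center *z.*
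3. *If z was active, all points in the ball become inactive. Otherwise no activity changes.*

*Let $\rho_i(u)$ be the distance from u to its center.*

An unassigned point is always active, and each point is assigned by its own first ring at the latest. The tape of a point consists of its marked rings, independent across levels.

The two radii have separate roles. Two active points deactivate each other at the same rate, and this symmetry limits the spread of a change. Inactive points keep ringing, so a dense region continues to attract its neighbors, as optimal stretch requires. Their radius is halved because two points within Rℓ/2 of a center are within Rℓ of each other. This will show that few such points remain to be assigned.

**Definition 3** *The global tape consists of independent variables $\theta_{k,i}$, uniform on [1,2]. At* scale *$k\in\mathbb Z$, a point u scans the levels $i=k-3,k-4,\dots$ and stops at the first one with*
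$$\rho_i(u)\le\theta_{k,i}\,2^k .$$
*Its* name *at scale k is this level together with its cluster at this level. For $u\ne v$, set $d_{T(S)}(u,v)=2^{k+3}$, where k is the largest scale at which their names differ.*

We check that this defines a dominating tree.

- Since $\Pr[\rho_i(u)>0]\le\sum_{z\ne u}K(d(u,z)/2^i)$ is summable as $i\to-\infty$, every scan stops almost surely.
- If $2^{k-3}\ge\operatorname{diam}(S)$, all points have the same name at scale k.
- Points with the same name at scale k are within $2^{k+2}$ of each other. Hence the largest scale in Definition 3 exists, and $d_{T(S)}\ge d$.
- If u and w have different names at some scale, then any v differs from one of them. So $d_{T(S)}$ is an ultrametric whose values are powers of two, and it determines a tree as in Definition 1.

The analysis uses two measures of growth around a point u. For a level i write $t_z=d(u,z)/2^i$, and define
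$$Z_i(u)=\sum_{z\in S}K(t_z),\qquad g_i(u)=\ln\frac{Z_{i+2}(u)}{Z_{i-3}(u)},\qquad q_i(u)=\frac{s}{V+s},$$
where $V=|\{z:t_z\le\frac14\}|$ and $s=\sum_{z:\,t_z>1/4}K(t_z-\frac14)$.

**Lemma 1** *$\sum_i g_i(u)=5\ln n$ and $q_i(u)\le2g_i(u)$.*

For $t\ge0$, write $\bar t=t$ if $t>4$ and $\bar t=0$ otherwise.

**Lemma 2** *Let $u\in U\subseteq S\cap B(u,r)$ and $\ell=2^i$. Consider the first ring at level i whose ball meets U. Let z be the point that rings, and put $t=d(u,z)/\ell$.*

*(i) Given z, the ball contains U with probability at least $e^{-4r/\ell}$. It does so surely if $r\le\ell/4$ and $t\le1/4$.*

*(ii) If $r\le\ell/4$, then $\Pr[t>1/4]\le q_i(u)$.*

*(iii) $\mathbb E[\bar t\,]\le4g_i(u)+4\max\{r/\ell-1,0\}$.*

## 3. Maintaining the Trees

Fix $x\notin S$ and put $L=2\ln(n+1)$. At one level, run the carving on S and on $S\cup\{x\}$ with the same rings. In the first run, regard x as inactive from the start and as assigning nothing.

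At each moment, let C be the set of points active in both runs, and let D be the set of points active in exactly one. Initially $C=S$ and $D=\{x\}$. A point y enters D at most once. This happens when $y\in C$ lies in the full ball of a ring of some $z\in D$, and we then call y a *child* of z.

**Lemma 3** *Condition on the history up to a stopping time, and let $z\in D$ at that time. The expected number of descendants of z is at most L + 1.*

The point x also acts through the rings that it makes while inactive. Let $M\subseteq S$ be the set of points assigned to those rings.

**Lemma 4** *$\mathbb E|M|\le L$.*

These lemmas show that O(log n) points change cluster at one level, in expectation. To sum over infinitely many levels, we also need the fact that points very near x usually change cluster as a block, which the tree does not register.

**Lemma 5** *Let $\ell=2^i$, $I=S\cap B(x,\ell/4)$, $m=|I|$ and $\kappa_y=K(2d(x,y)/\ell)$. Compute $q_i(x)$ in $S\cup\{x\}$. There is a random set $\Gamma_i\subseteq S$ such that:*

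*(i) The two runs induce the same partition of $S\setminus\Gamma_i$.*

*(ii) For $u\in S\setminus\Gamma_i$, the value $\rho_i(u)$ is the same in both runs or is at most ℓ/2 in both.*

*(iii)* $\displaystyle \mathbb E|\Gamma_i|\le(4L+9)\,q_i(x)+\min\Big\{L,\sum_{y\in S\setminus I}\min\Big(\kappa_y,\frac2{m+1}\Big)\Big\}.$

**Proof of Theorem 2:** Let $\Gamma=\bigcup_i\Gamma_i$. By (ii), every scan of a point outside Γ stops at the same level in both runs. By (i), two points outside Γ then share a name in one run exactly when they do in the other. So the trees agree on $S\setminus\Gamma$, and it remains to sum (iii).

By Lemma 1, the first terms sum to at most $10(4L+9)\ln(n+1)$.

For the second terms, let p be the least integer with $2^p\ge L$. Call y *far* at level i if $d(x,y)>2^{i+p}$. For a fixed y, the values $\kappa_y$ at the levels where y is far sum to at most
$$\sum_{j\ge0}\exp(1-2^{p+1+j})=O\big((n+1)^{-4}\big).$$
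Far points therefore contribute O(1) in total.

Let $V_i=|(S\cup\{x\})\cap B(x,2^i)|$ and $\sigma_i=V_{i+p}/V_{i-2}-1$. Since $m+1=V_{i-2}$, the other points contribute at level i at most
$$2\min\{L,\sigma_i\}\le\frac{2L\,\ln(1+\sigma_i)}{\ln(1+L)},$$
by concavity of the logarithm. Finally, $\sum_i\ln(1+\sigma_i)=(p+2)\ln(n+1)$ and $p+2=O(\ln(1+L))$. Hence $\mathbb E|\Gamma|=O(\log^2n)$. □

## 4. The FRT Tree and Other Related Work

The FRT construction orders the points at random and uses radii $\beta2^i$, with a random $\beta\in[1,2)$. At each radius, a point joins the first point within that radius of it. Nodes are labeled by their scale.

**Example.** Let S have n points at mutual distance 2, and let x be at distance 1 from each. Without x, radius β gives singletons, and all tree distances are equal. With x, every point that follows x in the order joins x at radius β, so these points become closer in the tree. There are n/2 of them on average, and all but one are displaced under any coupling.

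Centers that attract too many points are a known difficulty, for instance in compact routing [17]. Here the remedy must itself be stable, and it must not cost stretch.

**Dynamic embeddings.** The stretch bound of [11] is the dimension times a logarithm of a ratio of distances. Guha [10] recently gave a bound in terms of affine dimension. For points on a grid under $L_p$ with $1\le p\le2$, Jayaram, Waingarten and Zhang [13] maintain the embedding of Chen et al. [5], with stretch nearly logarithmic in n, the dimension and the grid size. Goranci et al. [9] maintain stretch $O_\varepsilon(\log n)$ for Euclidean points of polynomial aspect ratio in amortized time $\tilde O(n^\varepsilon)$, apart from reading the point. That is faster than Theorem 4 in their setting, but their tree keeps deleted points until a rebuild and so depends on the history. Optimal stretch is also known for graphs under edge insertions alone or edge deletions alone [18], which is a different model.

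**Online embeddings.** If old tree distances may never change, the stretch is $\Omega(n)$ in general [12] and $\tilde\Omega(\log n\log\Phi)$ in terms of the aspect ratio [2]. Coester and Huang [6] allow distances to decrease. They obtain $O(\log^2n)$ under insertions, but prove a lower bound linear in the number of live points once deletions are allowed.

**Techniques.** Carving balls with exponential radii is due to Bartal [1]. For random-shift clustering, Czumaj and Davies [7] and Kyng, Probst Gutenberg and Rieder [14] showed that distances to centers can be charged to volume growth across levels. Lemma 2(iii) follows that idea. Theorem 3 matches the static guarantee of Mendel and Naor [15].

With a fixed radius, the points that ring while active form a random greedy independent set. Censor-Hillel, Haramaty and Karnin [4] bounded the changes to that set, and Behnezhad et al. [3] showed that O(log n) vertices change their eliminator in expectation. Lemma 3 is the analogue for random radii, with a different proof. The main new ingredient is the half-radius rule, which lets the growth argument and the stability argument apply to the same process.

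## A. Theorems 1 and 3: Low Stretch Trees

Say that U is *cut* at level i if it is not contained in one cluster. Let $u\in U$ and $\delta=\operatorname{diam}(U)>0$. By Lemma 2(i) and (ii),
$$\Pr[U\text{ is cut at level }i]\le\frac{4\delta}{2^i},\qquad\text{and it is at most }\frac{4\delta}{2^i}\,q_i(u)\text{ if }\delta\le\frac{2^i}4.\tag{1}$$

**Proof of Theorem 1:** Domination was shown in Section 2. Put $t_i=\rho_i(u)/2^i$. Lemma 2(iii) with the set {u}, together with Lemma 1, gives
$$\sum_i\mathbb E[\bar t_i]\le20\ln n,\qquad\sum_iq_i(u)\le10\ln n.$$

The diameter of U in the tree is at most $8\sum2^k$, summed over the scales k at which U has more than one name. Scales with $2^k<32\delta$ contribute O(δ). At any other scale, U can have more than one name only if one of the following occurs:

(a) U is cut at level k − 3.

(b) For some $i\le k-4$, we have $\rho_{i+1}(u)>2^k$ and U is cut at level i.

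(c) For some $i\le k-3$, we have $|\theta_{k,i}2^k-\rho_i(u)|\le\delta$.

Indeed, if (a) and (b) fail, then U lies in one cluster at every level that u scans. At those levels $|\rho_i(v)-\rho_i(u)|\le\delta$ for all $v\in U$. If (c) also fails, all points of U stop at the same level.

We now bound the sum over k of $2^k$ times the probability of each event.

For (a), the second bound in (1) gives $32\delta\sum_iq_i(u)$.

For (b), fix i. We have $\sum_{k\ge i+4}2^k\,\mathbf 1[\rho_{i+1}(u)>2^k]\le2^{i+2}\,\bar t_{i+1}$. Levels i and i + 1 are independent, so (1) gives a contribution of at most $16\delta\,\mathbb E[\bar t_{i+1}]$.

For (c), fix i. Given $\rho_i(u)$, the event has probability at most $2\delta/2^k$, and it requires $\rho_i(u)>2^{k-1}$. At most $\bar t_i/4$ scales $k\ge i+3$ meet this requirement. The contribution is at most $\delta\,\mathbb E[\bar t_i]/2$.

The three sums total at most $650\,\delta\ln n$. □

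**Proof of Theorem 3:** Put $\varepsilon=1/(600\lambda)$. Going down through the levels, define
$$r_i=2^{i+1}\varepsilon\max\{4,t_{i+1}\},\qquad U_i=S\cap B(u,r_i),\qquad t_i=d(u,z_i)/2^i,$$
where $z_i$ makes the first ring at level i whose ball meets $U_i$. When $2^i\ge4\operatorname{diam}(S)$ we have $t_i\le1/4$ whatever $z_i$ is, so the recursion is well defined. Call level i *good* if

(a) the ball of that ring contains $U_i$, and

(b) $|\theta_{k,i}2^k-d(u,z_i)|>\varepsilon2^k$ for all $k\ge i+3$.

Suppose that all levels are good. Then $\rho_i(u)=d(u,z_i)$ for all i. Let $d(u,v)\le\varepsilon2^k$. Every level i that u scans at scale k satisfies $2^k\le\max\{2^{i+3},\rho_{i+1}(u)\}$, so $v\in U_i$. By (a), u and v share a cluster at that level. By (b), either both stop there or neither does. Thus they have the same name at scale k. It follows that $d_{T(S)}(u,v)\le8\,d(u,v)/\varepsilon$ for every v.

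Now consider the levels $i\ge i_0$ and condition on the points $z_i$. The carvings are independent, and $U_i$ depends only on $z_{i+1}$. So the events (a) and (b) are conditionally independent, within and across levels.

If $t_{i+1}\le4$, then $r_i\le2^i/4$. By Lemma 2(i), event (a) therefore has probability at least
$$\exp(-8\varepsilon\bar t_{i+1}-32\varepsilon J_i),\qquad J_i=\mathbf 1[t_{i+1}\le4,\ t_i>\tfrac14].$$

Event (b) can fail at scale k only if $d(u,z_i)/2^k\in[1-\varepsilon,2+\varepsilon]$. This holds for at most two values of k, and it forces $t_i>4$. Each such k fails with probability at most 2ε. So (b) has probability at least $\exp(-2\varepsilon\bar t_i)$.

Lemma 2(ii) gives $\sum_i\mathbb E[J_i]\le10\ln n$. Lemma 2(iii) gives
$$\mathbb E[\bar t_i]\le4g_i(u)+8\varepsilon\,\mathbb E[\bar t_{i+1}].$$
These expectations are finite and vanish for large i, so $\sum_{i\ge i_0}\mathbb E[\bar t_i]\le21\ln n$. By Jensen's inequality, all levels $i\ge i_0$ are good with probability at least
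$$\exp\big(-\varepsilon(10\cdot21+32\cdot10)\ln n\big)\ge n^{-1/\lambda}.$$
Letting $i_0\to-\infty$ completes the proof. □

## B. Omitted Proofs

We use two standard facts about a finite continuous-time Markov chain with generator $\mathcal G$. If $f,h\ge0$ and $\mathcal Gf\le-h$, then $\mathbb E\int_0^\infty h\,dt$ is at most the initial value of f. If φ is concave and differentiable, then $\mathcal G\varphi(f)\le\nabla\varphi(f)\cdot\mathcal Gf$.

### B.1. Proof of Lemma 1

**Proof:** As i runs over $\mathbb Z$, the value $Z_i(u)$ increases from the limit 1 to n. The sum of the $g_i(u)$ therefore telescopes to 5 ln n.

Let $s'=\sum_{t_z>1/4}K(t_z/4)$. Then $s'\ge s$ and $Z_{i+2}(u)=V+s'$. For $t>1/4$ we have $K(8t)\le K(t/4)/e$, so $Z_{i-3}(u)\le V+s'/e$. Hence
$$g_i(u)\ge1-\frac{Z_{i-3}(u)}{Z_{i+2}(u)}\ge\Big(1-\frac1e\Big)\frac{s'}{V+s'}\ge\frac{q_i(u)}2.\qquad\square$$

### B.2. Proof of Lemma 2

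**Proof:** Let $\ell_z=\ell$ while z is active and $\ell_z=\ell/2$ afterwards. Rings of z whose ball meets U occur at rate $w_z=K(d(z,U)/\ell_z)$. In every state of the process,
$$K(2t_z)\le w_z\le K(t_z-r/\ell).\tag{2}$$
Condition on the state just before the first such ring. That ring belongs to z with probability $w_z/W$, where $W=\sum_zw_z$. Given z, its mark is distributed as R conditioned on $R\ell_z\ge d(z,U)$.

(i) The ball contains U if its radius is at least $d(z,U)+2r$. This has conditional probability at least $e^{-2r/\ell_z}\ge e^{-4r/\ell}$. The second claim holds because every radius is at least ℓ/2.

(ii) By (2), the V points with $t_z\le1/4$ have $w_z=1$, and the others have total rate at most s.

(iii) Let $h=\max\{r/\ell-1,0\}$. By (2),
$$w_z\le e^hK(t_z-1)\le e^hK(t_z/2),\qquad W\ge Z_{i-1}(u)\ge Z_{i-3}(u).$$
The function $f(t)=\ln\big(K(t/4)/K(t/2)\big)$ is nonnegative and equals t/4 for $t\ge4$. Jensen's inequality gives
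$$\frac{\mathbb E[\bar t\,]}4\le\mathbb E[f(t)]\le\ln\frac{\sum_zw_ze^{f(t_z)}}W\le h+\ln\frac{Z_{i+2}(u)}{Z_{i-3}(u)}.$$
The last expression does not depend on the state on which we conditioned. □

### B.3. Proof of Lemma 3

**Proof:** Write $K_{yy'}=K(d(y,y')/\ell)$. Let F consist of those among the given point and its descendants that are currently in D. Define
$$A=|F|,\qquad\deg(z)=\sum_{y\in C}K_{zy},\qquad Q=\sum_{z\in F}\deg(z).$$
Descendants are born at rate Q, so their expected number is $\mathbb E\int Q\,dt$. We may assume A > 0, since A = Q = 0 is absorbing.

A point $z\in F$ has children at rate deg(z). It leaves D when it rings, and also when a ring of a point of C covers it. By the symmetry of $K_{zy}$, these departures have rate 1 + deg(z). Therefore
$$\mathcal GA\le-A.\tag{3}$$

Next, view Q as the total weight of the pairs in $F\times C$. There are two kinds of change to account for.

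(a) A new pair (y,y′) appears only when $y,y'\in C$ and a ring of some $z\in F$ covers y but not y′. For a given z this has rate $\max\{K_{zy}-K_{zy'},0\}$.

(b) A pair (z,y) disappears when z rings, and when a ring of some $y'\in C\setminus\{y\}$ covers z or y. The latter has rate $\max\{K_{zy'},K_{yy'}\}$. We ignore all other losses.

Fix $z\in F$ and an unordered pair $\{y,y'\}\subseteq C$. Put $a=K_{zy}$, $b=K_{zy'}$ and $c=K_{yy'}$, named so that $a\ge b$. The terms of $\mathcal GQ$ belonging to this triple add up to
$$(a-b)c-a\max\{b,c\}-b\max\{a,c\}\le-ab.$$
The rings of z itself contribute $-\deg(z)\le-\sum_yK_{zy}^2$. Summing over z and applying the Cauchy–Schwarz inequality,
$$\mathcal GQ\le-\frac12\sum_{z\in F}\deg(z)^2\le-\frac{Q^2}{2A}.\tag{4}$$

Let $\Psi=A\ln(1+Q/A)$, with Ψ = 0 when A = 0. This function is concave and nondecreasing in (A,Q), and $\partial\Psi/\partial Q=A/(A+Q)$. By (3) and (4),
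$$\mathcal G(2\Psi+A)\le-\frac{Q^2}{A+Q}-A\le-Q.$$
Initially A = 1 and $Q\le n$. Hence $\mathbb E\int Q\,dt\le2\ln(n+1)+1$. □

### B.4. Proof of Lemma 4

**Proof:** Work in the run on $S\cup\{x\}$. Let Y be the sum of $\kappa_y=K(2d(x,y)/\ell)$ over the active points $y\in S$. Unassigned points are active, so points join M at rate at most Y.

Order S by distance from x. If y precedes y′, then $d(y,y')\le2d(x,y')$. So while y′ is active, it deactivates y at rate at least $\kappa_{y'}$. Also, y deactivates itself at rate 1. Summing over unordered pairs of active points,
$$\mathcal GY\le-Y-\sum_{\{y,y'\}}\kappa_y\kappa_{y'}\le-\frac{Y+Y^2}2.$$
Hence $\mathcal G\ln(1+Y)\le-Y/2$, and $\mathbb E|M|\le\mathbb E\int Y\,dt\le2\ln(n+1)$. □

### B.5. Proof of Lemma 5

**Proof:** Put $O=S\setminus I$. A *contact* is a ring of some $y\in O$ whose mark satisfies $R\ell\ge d(x,y)-\ell/4$. Contacts form a Poisson process of rate $s=\sum_{y\in O}K(d(x,y)/\ell-1/4)$, and
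$$q:=q_i(x)=\frac s{1+m+s}.$$

Let ζ be the time of the first ring that is either a contact or a ring of a point of I. Before ζ, no ring of a point of S has a ball meeting $I\cup\{x\}$, in either run. The ball of any ring of a point of $I\cup\{x\}$ contains all of $I\cup\{x\}$.

Call x *early* if it rings before ζ. This has probability $1/(1+m+s)$. It is independent of the marks of x, and of the owner and mark of the ring at ζ. We declare some points to be *seeds*.

(a) If x is early and its first ring has mark R, the points of $O\cap B(x,R\ell)$ become seeds at that ring.

(b) If x is early and the ring at ζ belongs to $c\in I$ and has mark R, the points of $O\cap B(c,R\ell)$ become seeds at ζ.

(c) If x is early and the ring at ζ is a contact, the points of I become seeds at ζ.

(d) If x is not early and the ring at ζ is a contact, then x becomes a seed at ζ.

Each rule produces at most q seeds in expectation. In (a) and (b), the ball contains at most s points of O in expectation. In (c) the expectation is $\frac m{1+m+s}\cdot\frac s{m+s}$. The event in (d) has probability exactly q.

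Just after it is declared, a seed is not in C. Let P consist of the seeds and of their descendants born after the declaration. By Lemma 3,
$$\mathbb E|P|\le4q(L+2).$$

We claim that every point of S that ever enters D lies in P, except for the points of I in case (b). If x is not early and the ring at ζ belongs to I, that ring deactivates x, and D stays empty afterwards. In case (d), every point that enters D descends from x. If x is early, its children are the points of I and some seeds of type (a), and no point of I rings before ζ. In case (c) the points of I are seeds. In case (b) the ring of c removes all of I from D, and the children of c are seeds. This proves the claim.

Set $\Gamma_i=(P\cap S)\cup M$. For $y\in S$, consider the first ring that assigns y in at least one run. Just before that ring, $y\in C$. There are three possibilities.

- The owner lies in S and has the same activity in both runs. Then the ring assigns y in both.
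- The owner lies in D. Then y lies in its full ball and enters D.
- The owner is x, and x is inactive. Then $y\in M$.

So every point outside $\Gamma_i$ is assigned to the same ring in both runs, except for the points of I in case (b). In that case, all of I is assigned to the first ring of x in one run and to the ring of c in the other. Every other point of S in these two clusters is a seed, and both centers are within ℓ/2 of each point of I. This proves (i) and (ii).

It remains to bound M. The set $M\cap I$ can be nonempty only in case (d), and only if x is the first point of $I\cup\{x\}$ to ring after ζ. Hence $\mathbb E|M\cap I|\le qm/(m+1)\le q$.

An unassigned $y\in O$ joins M at rate at most $\kappa_y$. Its own rings and the rings of I assign it at rate at least
$$1+mK\big(2d(x,y)/\ell+\tfrac12\big)\ge1+m\kappa_y/2.$$
Therefore
$$\Pr[y\in M]\le\frac{\kappa_y}{1+m\kappa_y/2}\le\min\Big(\kappa_y,\frac2{m+1}\Big).$$
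Together with Lemma 4, this gives (iii). □

### B.6. Proof of Theorem 4

**Proof:** Only the scales $-2\le k\le\lceil\log_2\Phi\rceil+3$ need to be examined. We maintain the $H=O(\log(N\Phi))$ levels from $i_0=-\lceil\log_2(32\ln N)\rceil$ to $\lceil\log_2\Phi\rceil$. Tapes are sampled on demand and kept.

Fix one of these levels, and let $\tau_z$ be the time of the first ring of z. Call z a *leader* if it is active at that ring. Thus z is a leader exactly when no earlier leader's first ball contains it. The leaders determine the balls of all rings.

For each ordered pair (z,y), we store the first ring of z up to time $\tau_y$ whose ball contains y, if there is one. We store this both for the case that z is a leader and for the case that it is not. It takes O(1) expected time per pair. Each y keeps a heap of the currently applicable rings, whose minimum is the ring that assigns y. It also keeps a count of the earlier leaders whose first ball contains it.

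To insert x, compute its pairs and enter it as a non-leader. To delete x, remove its entries from all heaps and counts. In both cases, repeatedly take the earliest point whose status contradicts its count, flip that status, and update the heaps and counts in time O(N log N).

A flip affects only the counts of later points, so each flip is final. A flipped point other than x is a leader in exactly one of the two runs of Section 3, and so it is a descendant of x. By Lemma 3 there are O(log N) flips in expectation. All levels together therefore cost $O(HN\log^2N)$. Recomputing the names and the tree costs $O(NH^2+NH\log N)$.

A level $j<i_0$ is consulted only if some point has $\rho_{j+1}>0$, which has probability at most $N^2K(2^{-j-1})$. In that event we compute level j from scratch. This takes expected time $O(N^2)$, independently of level j + 1. The total expected cost of these levels is O(1). □

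**Remark:** Linear time is unavoidable with access to distances only. Take n points at mutual distance Φ. Let x be at distance 1 from a random one of them and at distance Φ from the rest. If Φ is at least twice the stretch, a dominating tree identifies that point with probability at least 1/2, which requires Ω(n) distance evaluations.

### B.7. Proof of Corollary 1

**Proof:** Give the points independent random priorities. Represent each node of T(S) by its leaf of highest priority, which is a uniformly random representative as in [13]. Join the representative of each node to that of its parent whenever the two differ. The result is a spanning tree of S. Each edge is no longer than the label of the parent node, and labels at least halve from parent to child. So distances in the spanning tree are at most $4d_{T(S)}$.

Consider deleting a leaf y from a fixed tree with at most n + 1 leaves. Only the upward edge of y and the edges of points attached to y can change. Let v be an ancestor of y with |v| leaves, and let v′ be its child containing y. With probability 1/|v| the point y represents v, and then at most |v| − |v′| points attach to y there. The expected number of attached points is thus at most
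$$\sum_v\frac{|v|-|v'|}{|v|}\le\ln(n+1).$$

One passes from T(S) to $T(S\cup\{x\})$ by 2|Γ| + 1 leaf deletions and insertions, and these are independent of the priorities. Theorem 2 now gives the bound $O(\log^3n)$. □

## C. Stretch and Displacement

Some displacement is necessary. A family of trees with none would be an online embedding, and would have stretch Ω(n) [12]. Theorems 1 and 2 show that displacing $O(\log^2n)$ points per update already recovers the static optimum.

We do not prove that $O(\log^2n)$ is best possible, or even that the displacement must grow with n. Whether constant expected displacement is compatible with logarithmic stretch in every metric remains open. Our bounds are also expectations for updates that do not depend on the tapes. An anomaly detector whose reports influence later inputs would need a guarantee against adaptive streams, which we have not established.
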